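# On the Optimal Convergence of Posterior Inference with Mini-Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient samplers read the data one mini-batch at a time and remember only a few vectors in between. Upper bounds are known for many gradient estimators, but it is not known how fast the best algorithm of this kind can converge. We determine this limit exactly for Bayesian generalized linear models, including logistic regression, with Gaussian covariates, a Gaussian prior, and sample size proportional to the dimension $d$. As the mini-batches become a small fraction of the data, no algorithm with $o(d^2)$ bits of memory can beat an explicit scalar recursion, whatever it computes and however it chooses the next mini-batch. A SAGA-like message passing algorithm attains the recursion with $O(d\log d)$ bits. It follows that cyclic order is optimal among all adaptive orders, and that its optimal convergence exponent is more than twice that of sampling mini-batches with replacement. We also obtain 2-Wasserstein lower bounds for samplers, which are tight within a factor $\sqrt2$ for linear regression. The lower bound needs no convexity, so it also shows that the algorithmic threshold of approximate message passing binds every constant-pass algorithm with subquadratic memory.

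## 1. Introduction

Posterior computation on large datasets is usually done with mini-batches (Welling & Teh, 2011; Chen et al., 2014). Zou & Gu (2021) gave a common analysis of Hamiltonian Monte Carlo (HMC) with four gradient estimators: plain mini-batch gradients, SVRG, SAGA and control variates. They ranked the resulting samplers by upper bounds in 2-Wasserstein distance. They also compared the samplers on Gaussian and logistic posteriors by plotting the error of the estimated posterior mean against the number of iterations.

This leaves a basic question: what is the lowest curve that such a plot can contain? A better estimator, a Metropolis correction, many interacting chains, or an adaptive choice of mini-batches might each lower it. Existing lower bounds for sampling do not answer this. They concern abstract noisy oracles (Chatterji et al., 2022; Chen et al., 2026), or show that subsampling chains must touch much of the data (Johndrow et al., 2020). They do not describe what can be gained by reading the same data repeatedly.

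All of these methods keep much less than a $d\times d$ matrix between mini-batches. We show that this restriction alone determines the optimal curve. The key step is an integration by parts formula for Gaussian covariates that remains approximately valid after conditioning on the memory of an arbitrary algorithm. Our contributions are as follows.

- We prove a lower bound for all algorithms with $o(d^2)$ bits of memory, for any fixed number of epochs and any adaptive order of mini-batches (Theorem 4.4). An algorithm with nearly linear memory matches it, including the constant (Theorem 4.5).
- We compute the optimal curve for cyclic order, random reshuffling and sampling with replacement, and prove that cyclic order is the best possible (Theorems 5.1 and 5.2).
- We deduce the exact error of multi-pass streaming inference, and 2-Wasserstein lower bounds for samplers (Corollaries 5.3 and 5.4).

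**Notation.** $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. Constants $C$ depend only on the likelihood and on $\alpha=\lim n/d$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $d\to\infty$ with the numbers of mini-batches and steps fixed.

## 2. Additional Related Work

### 2.1. Message Passing Algorithms

Approximate message passing (AMP) has an exact high-dimensional analysis (Bayati & Montanari, 2011; Rangan, 2011; Javanmard & Montanari, 2013). Its fixed point is conjectured to mark the limit of efficient inference in many generalized linear models (Barbier et al., 2019). Optimality has been proved among full-batch first-order methods with separable Lipschitz updates (Celentano et al., 2020). For rank-one matrix estimation it has been proved among constant-degree polynomials (Montanari & Wein, 2022).

The one-pass curve below goes back to the study of optimal online learning rules (Kinouchi & Caticha, 1992). Manoel et al. (2017) introduced a one-pass mini-batch AMP and studied optimality among procedures that retain only marginals. Sequential and partial updates were analyzed by Çakmak et al. (2022) and Rossetti et al. (2024). Our algorithm is a variant of these methods, and its analysis is standard. The main new result is the converse.

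### 2.2. Lower Bounds under Memory Constraints

Following Raz (2016), memory lower bounds for one-pass linear regression were proved by Sharan et al. (2019) and Dagan et al. (2019). OpenAI (2026) showed that one-pass noiseless Gaussian regression with $O(d^2)$ bits needs $\Omega(d\log(1/\epsilon))$ samples to reach error $\epsilon$. Dudeja & Hsu (2024) proved multi-pass tradeoffs for tensor PCA and related models. These results give orders of magnitude.

### 2.3. Comparison

*Table 1. The closest optimality results for regression models.*

| Work | Competing algorithms | Data access | Precision |
|---|---|---|---|
| Celentano et al. (2020) | separable first-order | full batch | exact |
| Manoel et al. (2017) | retain only marginals | one pass | exact |
| OpenAI (2026), noiseless linear model | all, $O(d^2)$ bits | one pass | up to constants |
| **This paper** | **all, $o(d^2)$ bits** | **many epochs, adaptive order** | **exact** |

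We borrow three ideas. Fisher information was used for communication protocols by Barnes et al. (2020). Weak side information is a standard way to control a posterior covariance (see El Alaoui & Montanari, 2022). Identifying local marginals by integration by parts is a form of the cavity method (Talagrand, 2011). Our task is to make the last of these work for a posterior shaped by an arbitrary algorithm that has already seen the covariates.

## 3. Posterior Inference with Mini-Batches

The data $D=(x_i,y_i)_{i\le n}$ follow a likelihood $p(y_i\mid x_i^\top\theta)$ with prior $\theta\sim N(0,I_d)$. The posterior is
$$\pi_D(\theta)\propto\exp\Big(-\tfrac12\|\theta\|^2+\sum_{i=1}^n\log p(y_i\mid x_i^\top\theta)\Big).$$
The rows are partitioned in advance into $M$ mini-batches $D_b=(X_b,y_b)$ of sizes $B_b$, with $B_b/d\to\beta_b>0$. Put $\alpha=\sum_b\beta_b$ and $\beta=\max_b\beta_b$.

An **algorithm with memory $S$** keeps a state of $S$ bits. At step $j=1,\dots,k$ it chooses an index $b_j$ from its state, reads $D_{b_j}$, and computes a new state. Its output $\hat\theta\in\mathbb R^d$ is computed from the last state. All these maps are arbitrary measurable functions, which may depend on $j$ and on a free random tape. The algorithm uses **$t$ epochs** if $\sum_{j\le k}\beta_{b_j}\le\alpha t$ always.

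For $s\ge0$ and $v=1/(1+s)$, consider the scalar model
$$\omega\sim N(0,1-v),\qquad z\mid\omega\sim N(\omega,v),\qquad y\sim p(\cdot\mid z).\tag{3.1}$$
With $u(y,z)=\partial_z\log p(y\mid z)$, define
$$g_v(\omega,y)=\mathbb E[u(y,z)\mid\omega,y]=\frac{\mathbb E[z-\omega\mid\omega,y]}{v},\qquad \Phi(s)=\mathbb E\,g_v(\omega,y)^2 .$$
Thus $\Phi(s)$ is the Fisher information that one response carries about a prediction $\omega$ whose remaining uncertainty is $v$.

Let $\tau(b,j)$ be the last step up to $j$ at which $b$ was read. The recursion of interest is
$$s_0=0,\qquad s_j=\sum_{b\in\{b_1,\dots,b_j\}}\beta_b\,\Phi\big(s_{\tau(b,j)-1}\big),\qquad v_j=\frac1{1+s_j}.\tag{3.2}$$
Each mini-batch is counted once, and its value is set by what was known when it was last read.

Algorithm 1 realizes this recursion. Like SAGA, it keeps a table of past scores. The term $-v\mathbf g_b$ removes a mini-batch's own earlier influence from its predictions.

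> **Algorithm 1** Mini-Batch Message Passing
>
> **input:** order $b_1,\dots,b_k$. Set $m$, $s$ and all $\mathbf g_b,r_b,c_b$ to zero.
>
> **for** $j=1,\dots,k$ **do**
> 1. $b\leftarrow b_j$ and $v\leftarrow1/(1+s)$
> 2. $\mathbf g_b\leftarrow g_v(X_bm-v\mathbf g_b,\;y_b)$, entrywise
> 3. $c_b\leftarrow\beta_b\Phi(s)$ and $r_b\leftarrow X_b^\top\mathbf g_b+c_bm$
> 4. $s\leftarrow\sum_{b'}c_{b'}$ and $m\leftarrow\sum_{b'}r_{b'}/(1+s)$
>
> **output:** $m$

## 4. General Convergence Results

**Assumption 4.1 (Gaussian design).** The covariates $x_i\sim N(0,I_d/d)$ are independent of each other and of $\theta$.

**Assumption 4.2 (Likelihood).** The response $y_i\in\mathbb R$ is obtained by applying a fixed Markov kernel to
$$w_i=x_i^\top\theta+K_i\xi_i .$$
The variables $\xi_i\sim N(0,1)$ and the i.i.d. scales $K_i>0$ are independent and unobserved, and $\mathbb EK_i^{-q}<\infty$ for all $q>0$.

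This covers linear regression with Gaussian or Student noise, probit regression, and noisy phase retrieval ($y=|w|$). It also covers logistic regression exactly. Logistic noise is a Gaussian scale mixture whose scale is twice a Kolmogorov variable (Andrews & Mallows, 1974), and this scale has all negative moments.

**Assumption 4.3 (Memory).** $S=o(d^2)$.

**Theorem 4.4.** Under Assumptions 4.1–4.3, every algorithm that uses $t$ epochs satisfies
$$\frac1d\,\mathbb E\|\hat\theta-\theta\|^2\ \ge\ \mathbb E\,v_k-Ce^{Ct}\sqrt\beta-o(1),$$
where $v_k$ is computed by (3.2) along the order that the algorithm actually chooses.

**Theorem 4.5.** Under Assumptions 4.1 and 4.2, for every fixed order and every $\delta>0$, some algorithm with that order and $O(d\log d)$ bits satisfies
$$\frac1d\,\mathbb E\|\hat\theta-\theta\|^2\le v_k+\delta+o(1).$$
If each $g_v$ is Lipschitz and $y$ has all moments, as in Gaussian linear and logistic regression, then Algorithm 1 itself satisfies $\|m-\theta\|^2/d\to v_k$ in probability.

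**Remark 4.6.** Let $\mathrm{mmse}=\mathbb E\|\theta-\mathbb E[\theta\mid D]\|^2/d$. Every algorithm satisfies
$$\mathbb E\|\hat\theta-\mathbb E[\theta\mid D]\|^2=\mathbb E\|\hat\theta-\theta\|^2-d\cdot\mathrm{mmse}.\tag{4.1}$$
Hence, as $\beta\to0$, the optimal squared error per coordinate in computing the posterior mean is $v_k-\mathrm{mmse}$. Some error term in $\beta$ is necessary, because an algorithm with $M=1$ sees all the data at once. Assumption 4.3 is also nearly necessary: in linear regression, $O(d^2\log d)$ bits hold the whole dataset to sufficient precision.

## 5. Application to Commonly Used Mini-Batch Orders

### 5.1. Optimal Convergence Curves

Take $M$ mini-batches of equal size. For each standard order, let $w(t,\tau)$ be the limiting probability that a mini-batch read at epoch time $\tau$ is not read again by time $t$.

| Order | $w(t,\tau)$ |
|---|---|
| cyclic | $\mathbf 1\{t-\tau<1\}$ |
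| random reshuffling | $1$ if $\lfloor\tau\rfloor=\lfloor t\rfloor$; $\ 1-(t-\lfloor t\rfloor)$ if $\lfloor\tau\rfloor=\lfloor t\rfloor-1$; otherwise $0$ |
| with replacement | $e^{-(t-\tau)}$ |

The function $\Phi$ is bounded, nondecreasing and Lipschitz (Lemma A.1). Therefore
$$s(t)=\alpha\int_0^tw(t,\tau)\,\Phi(s(\tau))\,d\tau\tag{5.1}$$
has a unique solution. We write $s_{\rm cyc}$ for the cyclic one. For sampling with replacement, (5.1) reads $s'=\alpha\Phi(s)-s$.

**Theorem 5.1.** For each of the three orders, $\mathbb E|s_{\lfloor tM\rfloor}-s(t)|\le Ce^{Ct}/\sqrt M$. The optimal error after $t$ epochs therefore tends to $1/(1+s(t))$ as $d\to\infty$ and then $M\to\infty$. Moreover, every order of at most $t$ epochs, with any mini-batch sizes, satisfies $s_k\le s_{\rm cyc}(t)$.

Let $s_\infty$ be the smallest solution of $s=\alpha\Phi(s)$.

**Theorem 5.2.** Suppose $s_\infty>0$ and $\gamma=\alpha\Phi'(s_\infty)\in(0,1)$. Then
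$$\frac1{1+s(t)}-\frac1{1+s_\infty}=e^{-\rho t+o(t)}\qquad(t\to\infty).$$
For sampling with replacement, $\rho=1-\gamma$. For cyclic order, $\rho$ is the positive root of $\rho=\gamma(e^\rho-1)$, and this root exceeds $2(1-\gamma)$.

Full-batch AMP has exponent $\log(1/\gamma)$ per epoch, which lies strictly between these two. So near convergence, the best algorithm that samples mini-batches with replacement is slower per epoch than a full-batch method. No choice of gradient estimator can change this.

**Fresh mini-batches.** Suppose each step instead draws a new uniform subset of $n/M$ rows. The $k$ subsets cut the data into at most $2^k$ cells with convergent proportions; the cell that is never read can be split further. An algorithm that uses a mini-batch only through sums and per-row table updates can process it cell by cell, so Theorem 4.4 applies. A fraction $(1-1/M)^{k-j}$ of the $j$-th subset is not read again, so the limiting curve is the one for sampling with replacement. This covers finite-precision versions of all four samplers of Zou & Gu (2021) at these batch sizes. For these models the SAGA table needs only one scalar per row.

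### 5.2. Streaming Algorithms

**Corollary 5.3.** Consider algorithms with $o(d^2)$ bits that read the rows one at a time, in a fixed cyclic order, for $t$ passes. The infimum of their limiting errors $\mathbb E\|\hat\theta-\theta\|^2/d$ is exactly $1/(1+s_{\rm cyc}(t))$. In particular, no constant number of passes gives an error below the AMP value $1/(1+s_\infty)$.

For linear regression with noise variance $\sigma^2$, we have $\Phi(s)=1/(\sigma^2+v)$. Solving (5.1) shows that the number of observations needed to reach error $v$ in one pass is asymptotically
$$d\,\big[\log(1/v)+\sigma^2(1/v-1)\big].$$

For phase retrieval, $\Phi(0)=0$ and hence $s_\infty=0$. However large $\alpha$ is, no constant-pass algorithm with subquadratic memory improves asymptotically on the estimate $\hat\theta=0$.

### 5.3. Sampling

**Corollary 5.4.** Fix an order of $t$ epochs, and let $\mu_D$ be the law of an algorithm's output given the data. Under Assumptions 4.1–4.3,
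$$\frac1d\,\mathbb E\,\mathcal W_2^2(\mu_D,\pi_D)\ge v_k-\mathrm{mmse}-Ce^{Ct}\sqrt\beta-o(1).$$
For Gaussian linear regression, a sampler with the same order and $O(d\log d)$ bits achieves $2(v_k-\mathrm{mmse})+o(1)$.

By Theorem 4.5, $\mathrm{mmse}\le1/(1+s_\infty)+o(1)$. The exponents in Theorem 5.2 therefore also limit the decay of the squared Wasserstein error. For a random order chosen independently of the data, the corollary concerns the law of the sample conditional on that order.

## 6. Conclusion and Future Work

We determined the best convergence curve that mini-batch algorithms with subquadratic memory can achieve in Gaussian-design generalized linear models. The results take $d\to\infty$ first, with the numbers of mini-batches and epochs fixed. They do not cover randomly drawn mini-batches of size $o(n)$, non-Gaussian priors, or the law of a sample averaged over a hidden random order. The exact Wasserstein curve also remains open.

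## A. Proof of the Main Results

### A.1. Proof of Theorem 4.4

We condition on the random tape and on $R=\|\theta\|$. It suffices to treat any sequence of deterministic algorithms, with $\theta$ uniform on the sphere of radius $R$ and $R^2/d\to1$. A bound for every such sequence is uniform over algorithms and over $|R^2/d-1|\le d^{-1/4}$, and this range has probability tending to one.

We write $Z\le Z'+o_P(1)$ if $(Z-Z')_+\to0$ in probability. All variables compared in this way have bounded moments of every order. Such inequalities therefore hold in $L^1$ and survive conditional expectations.

**Hidden covariates.** We first move a small part of the response noise into the covariates. Put
$$\varepsilon=\big((S+d)/d^2\big)^{1/4}\to0,$$
and assume $\varepsilon\le1/4$ and $R^2\le3d/2$. Let $J_i=\mathbf 1\{K_i^2\ge4\varepsilon\}$, and draw independent $\eta_i\sim N(0,I/d)$. If $J_i=1$, set
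$$a_i=\sqrt{1-\varepsilon}\,x_i+\sqrt\varepsilon\,\eta_i,\qquad\eta_i'=\sqrt\varepsilon\,x_i-\sqrt{1-\varepsilon}\,\eta_i .$$
If $J_i=0$, set $a_i=x_i$ and $\eta'_i=\eta_i$. With $z_i=a_i^\top\theta$, generate
$$w_i=\frac{z_i}{\sqrt{1-\varepsilon J_i}}+\tilde K_i\xi_i,\qquad\tilde K_i^2=K_i^2-\frac{J_i\varepsilon R^2}{(1-\varepsilon)d}\ge\frac{K_i^2}2 .$$
Given $(x_i,\theta,K_i)$, we still have $w_i\sim N(x_i^\top\theta,K_i^2)$. The observed model is therefore unchanged.

Put $Y_i=(y_i,J_i)$. The pairs $(a_i,Y_i)$ form a generalized linear model with some likelihood $p_\varepsilon(Y\mid z)$. The vectors $\eta_i'$ are Gaussian and independent of these pairs and of $\theta$. Let $u_i$ and $u_i'$ be the first and second $z$-derivatives of $\log p_\varepsilon(Y_i\mid z)$ at $z_i$.

**Lemma A.1.** The likelihoods $p$ and $p_\varepsilon$ have versions that are positive and smooth in $z$. Moreover:

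1. The pairs $(z_i,Y_i)$ are i.i.d., and $u_i,u_i'$ have moments of every order bounded uniformly in $d$.
2. $(z_i,y_i)$ converges in total variation to $(z,y)$ of (3.1), and $u_i-u(y_i,z_i)\to0$ in probability.
3. $\Phi$ is bounded, nondecreasing and Lipschitz.

**The transcript.** Let $\Pi_j$ list the first $j$ states. Its entropy is at most $kS$, and it determines $b_1,\dots,b_j$. Each step reads a single mini-batch, so every event $\{\Pi_j=\pi\}$ has the form $\bigcap_b\{D_b\in\mathcal R_b(\pi)\}$. The mini-batches, including their hidden variables, are therefore independent given $(\theta,\Pi_j)$.

Let $\ell_b(\theta)=\mathbb P(D_b\in\mathcal R_b(\pi)\mid\theta)$, evaluated at $\pi=\Pi_j$. Let $P$ be the projection onto $\theta^\perp$, and define
$$G_b=P\sum_{i\in b}u_ia_i,\qquad h_b^j=\mathbb E[G_b\mid\theta,\Pi_j].$$
Differentiation under the integral shows that $h_b^j$ is the spherical gradient of $\log\ell_b$. In particular, $h_b^0=0$, and $h_b^j=h_b^{j-1}$ unless $b_j=b$.

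**An enlarged posterior.** Fix $j$ and $b$. Write $B=B_b$, and let $A\in\mathbb R^{B\times d}$, $Y$ and $\mathbf u\in\mathbb R^B$ collect the $a_i$, $Y_i$ and $u_i$ of this mini-batch.

We use a standard filtering identity. Let $U,V$ be random vectors with finite fourth moments. Let $W_\lambda=\lambda V+\mathsf B_\lambda$, where the Brownian motion $\mathsf B$ is independent of $(U,V)$ and of a $\sigma$-field $\mathcal G$ jointly. Then
$$\frac{d}{d\lambda}\mathbb E\big\|\mathbb E[U\mid\mathcal G,W_\lambda]\big\|^2=\mathbb E\big\|\mathrm{Cov}(U,V\mid\mathcal G,W_\lambda)\big\|_F^2 .\tag{A.1}$$
Take $U=V=(\theta,\mathbf u)$ and $\mathcal G=\sigma(\Pi_j,A,Y)$, and integrate over $[0,\varepsilon]$. This gives a deterministic $\lambda\in(0,\varepsilon]$ such that, with $W=W_\lambda$ and $\mathcal F=\sigma(\Pi_j,A,Y,W)$,
$$\mathbb E\big\|\mathrm{Cov}\big((\theta,\mathbf u)\mid\mathcal F\big)\big\|_F^2\le Cd/\varepsilon .\tag{A.2}$$

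Write $W=(W^\theta,(W_i)_{i\in b})$. The law of $\theta$ given $\mathcal F$ has density on the sphere proportional to
$$e^{\theta^\top W^\theta}\prod_{b'\ne b}\ell_{b'}(\theta)\prod_{i\in b}q_i(a_i^\top\theta),\tag{A.3}$$
where $q_i(z)$ is the likelihood of $(Y_i,W_i)$. Its score is
$$\hat u_i=(\log q_i)'(z_i)=u_i+\sqrt\lambda\,N_iu_i',$$
with independent standard normal $N_i$. Let $\mathbb E_{\mathcal F}$ denote expectation under (A.3), and put
$$\bar\theta=\mathbb E_{\mathcal F}\theta,\qquad\bar{\mathbf u}=\mathbb E_{\mathcal F}\mathbf u,\qquad v=1-\|\bar\theta\|^2/R^2,\qquad T=\|\bar{\mathbf u}\|^2/B .$$
Through (A.3), these are smooth functions of $A$. Derivatives in $a_i$ always hold $\theta$, $Y$, $W$, the other rows, and the value of $\Pi_j$ fixed.

The next lemma is the only place where the memory bound is used.

**Lemma A.2 (Integration by parts).** There is an $\mathcal F$-measurable $B\times d$ matrix $\Delta$, whose row $\Delta_i$ vanishes when $J_i=0$, such that
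$$\mathbb E\|\Delta(\theta-\bar\theta)\|+\mathbb E\|\Delta^\top(\mathbf u-\bar{\mathbf u})\|=o(\sqrt d),\tag{A.4}$$
$$\mathbb E\big[J_i(a_i-\Delta_i)^\top F\big]=\frac1d\,\mathbb E\big[J_i\big(\mathrm{div}_{a_i}F+\hat u_i\,\theta^\top F\big)\big].\tag{A.5}$$
Here $F=F(\theta,A,Y,W,\Pi_j)\in\mathbb R^d$ is any vector field that is $C^1$ in $a_i$ and is square integrable together with its derivative.

The proof then has three steps. The scores of the other mini-batches bound the posterior variance $v$ from below. The variance determines $T$. Finally, $T$ bounds the score that the current mini-batch can leave in the transcript. We may assume $\beta\le1$, since otherwise the theorem is trivial.

**Lemma A.3.** $\displaystyle \frac1v-1\le\frac1d\sum_{b'\ne b}\mathbb E_{\mathcal F}\|h^j_{b'}\|^2+C\beta+o_P(1)$, and $1/v$ has bounded moments.

**Lemma A.4.** $T-\Phi(1/v-1)\to0$ in probability.

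**Lemma A.5.** $\|h_b^j\|^2/B\le\mathbb E[T\mid\theta,\Pi_j]+C\sqrt\beta+o_P(1)$.

*Proof of Theorem 4.4.* Define $\bar s_j$ by (3.2) with $\Phi$ replaced by $\Phi+C_1\sqrt\beta$, for a large constant $C_1$. We prove by induction that
$$\|h_{b_j}^j\|^2/d\le\beta_{b_j}\big(\Phi(\bar s_{j-1})+C_1\sqrt\beta\big)+o_P(1).\tag{A.6}$$
The earlier cases of (A.6) give $\sum_b\|h_b^{j-1}\|^2/d\le\bar s_{j-1}+o_P(1)$.

Fix $b$ and work on the event $\{b_j=b\}$. This event and $\bar s_{j-1}$ are determined by $\Pi_j$, and on it $h^j_{b'}=h^{j-1}_{b'}$ for $b'\ne b$. Lemma A.3 gives
$$1/v-1\le\bar s_{j-1}+C\beta+o_P(1).$$
Lemmas A.1 and A.4 then give $T\le\Phi(\bar s_{j-1})+C\beta+o_P(1)$. Lemma A.5 yields (A.6) on this event. There are finitely many $b$, so the induction is complete.

Now apply Lemma A.3 with $j=k$ and any $b$. The output is $\mathcal F$-measurable, so
$$\mathbb E\|\hat\theta-\theta\|^2\ge R^2\,\mathbb Ev\ge d\Big(\mathbb E\frac1{1+\bar s_k+C\beta}-o(1)\Big).$$
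Since $\Phi$ is Lipschitz,
$$|\bar s_j-s_j|\le C\sqrt\beta+C\sum_{l\le j}\beta_{b_l}|\bar s_{l-1}-s_{l-1}|.$$
The discrete Grönwall inequality gives $|\bar s_k-s_k|\le Ce^{Ct}\sqrt\beta$, which finishes the proof. □

### A.2. Proof of Theorem 4.5

We use state evolution in the following form (Bayati & Montanari, 2011; Javanmard & Montanari, 2013; see Celentano et al., 2020, for iterations with memory).

**State evolution.** Let $\tilde X\in\mathbb R^{n\times d}$ have i.i.d. $N(0,1/d)$ entries. Let the rows and columns carry side information that is independent of $\tilde X$ and whose empirical laws converge with all moments. Let $f_j=f_j(\rho^1,\dots,\rho^{j-1})$ and $e_j=e_j(\chi^j)$ be entrywise functions, Lipschitz in the iterates and the side information. The function $e_j$ may also depend on the row's mini-batch. Define
$$\chi^j=\tilde Xf_j-\sum_{l<j}\mathbb E[\partial_lf_j]\,e_l,\qquad\rho^j=\tilde X^\top e_j-\alpha\,\mathbb E[\partial e_j]\,f_j .$$
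Then the joint empirical laws of the iterates and side information converge in $\mathcal W_2$, in probability. In the limit the iterates are centered Gaussian and independent of the side information, with
$$\mathbb E\chi^j\chi^l=\mathbb Ef_jf_l,\qquad\mathbb E\rho^j\rho^l=\alpha\,\mathbb Ee_je_l .$$
All expectations here are under the limiting laws.

*Proof of Theorem 4.5.* We analyze a slightly more general algorithm. At a step with current values $s$ and $v=1/(1+s)$, choose a Lipschitz function $e(\omega,y)$, smooth in $\omega$, such that under (3.1)
$$\mathbb Ee^2=\mathbb E[e\,g_v]\in[\Phi(s)-\delta',\Phi(s)].$$
Such a function is obtained by approximating $g_v$ in $L^2$ and rescaling. We may replace $y$ by $\arctan y$ if it lacks moments. Use $e$ in line 2 of Algorithm 1, and replace line 3 by
$$c_b=\beta_b\mathbb Ee^2,\qquad r_b=X_b^\top\mathbf g_b+\kappa m,\qquad\kappa=-\beta_b\mathbb E\,\partial_\omega e .$$

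Gaussian integration by parts gives
$$\mathbb E[\omega e]=(1-v)\big(\mathbb E\partial_\omega e+\mathbb E[eg_v]\big),\qquad\mathbb E[(z-\omega)e]=v\,\mathbb E[eg_v].$$
Hence
$$\beta_b\mathbb E[ze]+(1-v)\kappa=c_b.\tag{A.7}$$
If $g_v$ is Lipschitz, take $e=g_v$. Since $\mathbb E[g_v\mid\omega]=0$, we get $\kappa=c_b$ whenever $s>0$, while $m=0$ when $s=0$. This recovers Algorithm 1. In the rest of the proof, $s_j$ and $v_j$ denote the algorithm's own values.

Put $\mathbf z=X\theta$. We can write
$$X=\tilde X+(\mathbf z-\tilde X\theta)\theta^\top/\|\theta\|^2,$$
with $\tilde X$ independent of $(\theta,\mathbf z,y)$. Apply state evolution with this side information and
$$f_j=v_{j-1}\sum_b\rho^{\tau(b,j-1)},\qquad e_j=\mathbf 1_{b_j}\,e\big((1-v_{j-1})\mathbf z+\chi^j,\,y\big),$$
where the sum runs over the mini-batches already read.

The limiting variance of $\rho^j$ is the value $c_b$ assigned at step $j$. Iterates from different mini-batches are uncorrelated, because their functions $e_j$ have disjoint supports. Thus $\mathbb Ef_j^2=v_{j-1}(1-v_{j-1})$. It follows that $\big((1-v_{j-1})z+\chi^j,z,y\big)$ has the law (3.1).

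Write $\approx$ for a difference of norm $o_P(\sqrt d)$, and put $b=b_j$ and $v=v_{j-1}$. Assume inductively that $m\approx(1-v)\theta+f_j$ before step $j$, and that each table $\mathbf g_{b'}$ is $\approx$ the restriction of $e_{\tau(b',j-1)}$ to $b'$. Since $\theta^\top f_j=o_P(d)$, we have $Xm\approx(1-v)\mathbf z+\tilde Xf_j$. On the rows of $b$, this gives
$$X_bm-v\mathbf g_b\approx(1-v)\mathbf z+\chi^j .$$
The new table is therefore $\approx e_j$ on $b$.

Next, $\tilde X^\top e_j=\rho^j-\kappa f_j$ is asymptotically orthogonal to $\theta$. By (A.7),
$$r_b\approx\rho^j-\kappa f_j+\beta_b\mathbb E[ze]\,\theta+\kappa m\approx\rho^j+c_b\theta .$$
Summing over mini-batches gives $m\approx(1-v_j)\theta+f_{j+1}$, which closes the induction. Consequently
$$\|m-\theta\|^2/d\to v_k^2+v_k(1-v_k)=v_k\quad\text{in probability.}$$

By Grönwall's inequality, this value is within $Ce^{Ct}\delta'$ of the one in (3.2). Projecting the output onto the ball of radius $2\sqrt d$ gives convergence in expectation. The state consists of $n+O(Md)$ numbers. The updates are Lipschitz and $\|X\|=O_P(1)$, so rounding each number to $O(\log d)$ bits does not change the limit. □

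## B. Proof of the Results in Section 5

*Proof of Theorem 5.1.* Let $I_{jk}$ indicate that step $j$ is the last of the first $k$ steps to read $b_j$. Then $s_k=\frac\alpha M\sum_{j\le k}I_{jk}\Phi(s_{j-1})$. Define $\sigma_k$ by the same sum with $s((j-1)/M)$ in place of $s_{j-1}$.

The mean $\mathbb E\sigma_k$ is a Riemann sum for (5.1), with error at most $Ce^{Ct}/M$. The variance of $\sigma_k$ is zero for cyclic order. For reshuffling it is at most $C/M$, by the variance formula for sampling without replacement. With replacement, changing one index changes at most three of the indicators, so the Efron–Stein inequality bounds the variance by $Ct/M$. Now
$$|s_k-s(k/M)|\le|\sigma_k-s(k/M)|+\frac CM\sum_{j<k}|s_j-s(j/M)| .$$
Taking expectations and applying Grönwall's inequality proves the first claim. The limit of the optimal error follows from Theorems 4.4 and 4.5.

For the last claim, note that $s_{\rm cyc}$ is nondecreasing, because all its Picard iterates started from zero are. Put $t_j=\sum_{l\le j}\beta_{b_l}/\alpha$, and assume $s_l\le s_{\rm cyc}(t_l)$ for $l<j$. Let $E$ be the union of the intervals $[t_{l-1},t_l]$ over the last reads $l=\tau(b,j)$. It lies in $[0,t_j]$ and has length at most one. By monotonicity,
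$$s_j\le\alpha\int_E\Phi(s_{\rm cyc})\le\alpha\int_{(t_j-1)_+}^{t_j}\Phi(s_{\rm cyc})=s_{\rm cyc}(t_j).\qquad\square$$

*Proof of Theorem 5.2.* In both cases $s(t)$ is nondecreasing and stays strictly below $s_\infty$. Its limit solves $s=\alpha\Phi(s)$, so it equals $s_\infty$. Put $r(t)=s_\infty-s(t)>0$. With replacement, $r'=-(1-\gamma+o(1))r$, which gives the first exponent.

For cyclic order, $r(t)=(\gamma+o(1))\int_{t-1}^tr$. For $\gamma'\in(0,1)$, the function $e^{-\rho't}$ with $\rho'=\gamma'(e^{\rho'}-1)$ solves this equation with constant coefficient $\gamma'$. If $\gamma'>\gamma$, take a multiple of it that exceeds $r$ on a sufficiently late unit interval. It stays above $r$ afterwards, since a first crossing would contradict the integral inequality. The same argument with $\gamma'<\gamma$ gives a lower bound. Letting $\gamma'\to\gamma$ gives the second exponent. Finally, $\gamma=\rho/(e^\rho-1)>1-\rho/2$. □

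*Proof of Corollary 5.3.* For any $M$, split the stream into $M$ contiguous mini-batches of nearly equal size. A streaming algorithm is then an algorithm of Section 3 with at most $t+1/M$ epochs. Apply Theorems 4.4 and 5.1 and let $M\to\infty$. Conversely, the algorithm of Theorem 4.5 can process each mini-batch row by row. The last claim follows from $s_{\rm cyc}\le s_\infty$. □

*Proof of Corollary 5.4.* We may assume $\mathbb E\mathcal W_2^2\le d$, and hence $\mathbb E\|\hat\theta\|^2\le4d$. Run $N$ copies of the sampler with independent tapes and average their outputs. This uses the same order and $NS=o(d^2)$ bits. The average has mean squared error at most
$$\mathbb E\big\|\mathbb E[\hat\theta\mid D]-\mathbb E[\theta\mid D]\big\|^2+d\cdot\mathrm{mmse}+4d/N .$$
The first term is at most $\mathbb E\mathcal W_2^2$. Apply Theorem 4.4 and let $N\to\infty$.

For linear regression, write $\mathbb E[\theta\mid D]=Ly$, and write the output of Algorithm 1 as $L_ky$. Both matrices depend only on $X$. Draw $\theta'$ from the prior and simulate responses $y'$ from it. Then $\theta'+L(y-y')$ has law $\pi_D$ (see Papandreou & Yuille, 2010). Our sampler outputs $\theta'+L_k(y-y')$.

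Given $X$, the vector $y-y'$ has twice the covariance of $y$. Therefore
$$\mathbb E\mathcal W_2^2\le2\,\mathbb E\|(L-L_k)y\|^2 .$$
Theorem 4.5 and (4.1) finish the proof. Convergence holds in expectation because $\|L_k\|$ is bounded by a polynomial in $\|X\|$. □

## C. Proof of the Lemmas in Appendix A

### C.1. Proof of Lemma A.1

Differentiating the Gaussian density of $w$ gives
$$\frac{\partial_z^lp(y\mid z)}{p(y\mid z)}=\mathbb E\big[K^{-l}\mathrm{He}_l(\xi)\mid y,z\big],$$
where $\mathrm{He}_l$ is the $l$-th Hermite polynomial. These ratios have all moments bounded uniformly in $z$. In particular, all derivatives are locally integrable for almost every $y$, so $p$ has a smooth version. It is positive because the Gaussian density is. The same argument applies to $p_\varepsilon$, since $\tilde K\ge K/\sqrt2$ and $\varepsilon\le1/4$. The pairs $(z_i,Y_i)$ are i.i.d. because $\|\theta\|$ is fixed. This proves part 1.

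Given $K_i$, the pair $(z_i,w_i)$ is Gaussian and its covariance has a nondegenerate limit. So $(K_i,z_i,w_i,y_i,J_i)$ converges in total variation to $(K,z,w,y,1)$. The score $u_i$ is the conditional expectation, given $(z_i,Y_i)$, of a variable that differs from $(w_i-z_i)/K_i^2$ by $o(1)$ in $L^1$. Conditional expectations of a bounded function converge in $L^1$ when the joint laws converge in total variation. Truncating $(w-z)/K^2$ therefore proves part 2.

In (3.1), we can realize $\omega$ as $(sz+\mathsf B_s)/(1+s)$. By (A.1),
$$0\le\Phi'(s)=\mathbb E\,\mathrm{Cov}(u,z\mid\omega,y)^2\le(\mathbb Eu^4\,\mathbb Ez^4)^{1/2}.$$
Also $\Phi\le\mathbb Eu^2$. This proves part 3. □

### C.2. Proof of Lemma A.2

Let $H$ be the matrix with rows $\eta_i'$ for $i\in b$. It is Gaussian and independent of $(\theta,A,Y,W)$ and the other mini-batches. The data $D_b$ are a function of $(H,A,Y)$. Given $(\mathcal F,\theta)$, the law of $H$ is therefore its Gaussian law conditioned on $D_b\in\mathcal R_b(\Pi_j)$. This law does not depend on $\theta$. Define
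$$\Delta=\sqrt{\frac{1-\varepsilon}\varepsilon}\;\mathbb E[H\mid\mathcal F]=\sqrt{\frac{1-\varepsilon}\varepsilon}\;\mathbb E[H\mid\mathcal F,\theta].$$
Rows of $H$ with $J_i=0$ do not enter $D_b$, so the corresponding rows of $\Delta$ vanish.

*Proof of (A.5).* Suppose $J_i=1$. Condition on $\theta$, all observed data, $Y$, $W$, and the vectors $\eta_l$ with $l\ne i$. This fixes $\Pi_j$. The conditional density of $\eta_i$ is proportional to $e^{-d\|\eta_i\|^2/2}q_i(a_i^\top\theta)$. Integration by parts in $\eta_i$ gives
$$\mathbb E[J_i\,\eta_i^\top F]=\frac{\sqrt\varepsilon}d\,\mathbb E\big[J_i(\mathrm{div}_{a_i}F+\hat u_i\theta^\top F)\big].$$
Substitute $\eta_i=\sqrt\varepsilon\,a_i-\sqrt{1-\varepsilon}\,\eta_i'$. Since $F$ is determined by $(\mathcal F,\theta)$, we may replace $\eta_i'$ by its conditional expectation. This gives (A.5).

*Proof of (A.4).* A distribution with relative entropy $\mathrm{KL}$ from the law of $H$ has a mean of squared Frobenius norm at most $2\,\mathrm{KL}/d$. Hence
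$$\mathbb E\|\mathbb E[H\mid\mathcal F]\|_F^2\le\frac2d\,I(H;\Pi_j\mid A,Y,W)\le\frac{2kS}d .$$
It follows that $\mathbb E\|\Delta\|_F^2=O(\varepsilon^3d)$. Jensen's inequality also gives $\mathbb E\|\Delta\|=O(\varepsilon^{-1/2})$.

With $\Sigma=\mathrm{Cov}(\theta\mid\mathcal F)$,
$$\mathbb E_{\mathcal F}\|\Delta(\theta-\bar\theta)\|^2=\mathrm{tr}(\Sigma\Delta^\top\Delta)\le\|\Sigma\|_F\|\Delta\|_F\|\Delta\| .$$
By Hölder's inequality and (A.2),
$$\mathbb E\|\Delta(\theta-\bar\theta)\|\le(\mathbb E\|\Sigma\|_F^2)^{1/4}(\mathbb E\|\Delta\|_F^2)^{1/4}(\mathbb E\|\Delta\|)^{1/2}=O(\varepsilon^{1/4}\sqrt d).$$
The same calculation with $\mathrm{Cov}(\mathbf u\mid\mathcal F)$ bounds the second term. □

### C.3. Proof of Lemma A.3

The spherical gradient of the logarithm of (A.3) is
$$\varrho=\sum_{b'\ne b}h_{b'}^j+P(A^\top\hat{\mathbf u}+W^\theta).$$
The tangent field $P\bar\theta$ has divergence $-(d-1)\bar\theta^\top\theta/R^2$. The divergence theorem therefore gives
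$$\mathbb E_{\mathcal F}[\varrho^\top P\bar\theta]=(d-1)(1-v).$$
By Jensen's inequality,
$$\mathbb E_{\mathcal F}\|P\bar\theta\|^2\le\|\bar\theta\|^2-\|\bar\theta\|^4/R^2=R^2v(1-v).$$
The Cauchy–Schwarz inequality now yields
$$\frac1v-1\le\frac{R^2}{(d-1)^2}\,\mathbb E_{\mathcal F}\|\varrho\|^2 .$$
In particular, $1/v$ has bounded moments.

Since $\lambda\to0$, the last term of $\varrho$ differs from $G_b$ by $o_P(\sqrt d)$ in norm. It remains to bound the cross terms in $\|\varrho\|^2$. Given $\theta$ and all the scores, the vectors $G_{b'}$ are independent centered Gaussians with covariances $d^{-1}\big(\sum_{i\in b'}u_i^2\big)P$. Thus
$$\|G_b\|^2/d\le C\beta+o_P(1),\qquad\mathbb E|G_{b'}^\top G_{b''}|=O(\sqrt d)\quad(b'\ne b'').$$
By conditional independence of the mini-batches, for distinct $b',b''\neq b$,
$$(h_{b'}^j)^\top h_{b''}^j=\mathbb E[G_{b'}^\top G_{b''}\mid\theta,\Pi_j],\qquad (h_{b'}^j)^\top G_b=\mathbb E[G_{b'}^\top G_b\mid\theta,\Pi_j,G_b].$$
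All cross terms are therefore $O(\sqrt d)$ in $L^1$, and the lemma follows. □

### C.4. Proof of Lemma A.4

For an observable $f(\theta,A)$, differentiating (A.3) gives
$$\nabla_{a_i}\mathbb E_{\mathcal F}f=\mathbb E_{\mathcal F}\nabla_{a_i}f+\mathbb E_{\mathcal F}\big[(f-\mathbb E_{\mathcal F}f)\,\hat u_i\,\theta\big].\tag{C.1}$$
Put
$$\bar z_i=a_i^\top\bar\theta,\qquad\zeta_i=(v,T,\bar z_i,\bar u_i),\qquad\omega_i=\bar z_i-v\bar u_i .$$
By (C.1), the gradient in $a_i$ of each coordinate of $\zeta_i$ has norm at most $\sqrt d$ times a variable with bounded moments.

*Step 1: an equation for one row.* Take $\varphi\in C_c^\infty(\mathbb R^5)$ and $f\in C_c^\infty(\mathbb R)$. We apply (A.5) to
$$F=\varphi(\zeta_i,y_i)\,f(z_i)\,(\theta-\bar\theta).$$
By (A.2) and $\varepsilon\ge d^{-1/4}$, we have $\mathbb E\|\mathrm{Cov}(\theta\mid\mathcal F)\|^2=o(d^2)$. So if $c$ is $\mathcal F$-measurable and $\|c\|/\sqrt d$ has bounded moments, then $c^\top(\theta-\bar\theta)/d\to0$ in $L^2$.

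Taking $c=\nabla_{a_i}\varphi(\zeta_i,y_i)$ shows that the derivative of $\varphi$ contributes $o(1)$ to (A.5). Taking $c=\bar\theta$ gives $\theta^\top(\theta-\bar\theta)/d=v+o(1)$ in $L^2$. By (C.1), it follows that
$$\frac1d\,\mathrm{div}_{a_i}\bar\theta=\frac1d\,\mathbb E_{\mathcal F}\big[\hat u_i\,\theta^\top(\theta-\bar\theta)\big]=v\bar u_i+o(1)\quad\text{in }L^1 .$$
These estimates are uniform in $i$, and $\mathbb P(J_i=0)\to0$. The right side of (A.5) is therefore
$$\mathbb E\big[\varphi\,v\,\{f'(z_i)+f(z_i)(u_i-\bar u_i)\}\big]+o(1).$$

On the left side, $a_i^\top(\theta-\bar\theta)=z_i-\bar z_i$. The term with $\Delta_i$, averaged over $i\in b$, is at most $O(B^{-1/2})\,\mathbb E\|\Delta(\theta-\bar\theta)\|=o(1)$. For an independent uniform index $I\in b$, we obtain
$$\mathbb E\Big[\varphi(\zeta_I,y_I)\big\{vf'(z_I)+f(z_I)(vu_I-z_I+\omega_I)\big\}\Big]\to0.\tag{C.2}$$

*Step 2: passing to the limit.* Consider any subsequence along which $(\zeta_I,z_I,y_I,u_I)$ converges in law. By Lemma A.1, the limit has the form $(\zeta,z,y,u(y,z))$, with $\zeta=(v,T,\bar z,\bar u)$. Put $\omega=\bar z-v\bar u$. The limit has the following properties.

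- By Lemma A.3, $v\in(0,1]$ almost surely.
- The pair $(v,T)$ is independent of $(z,y)$. Indeed, $(v,T)$ does not depend on $I$, and the empirical law of the pairs $(z_i,y_i)$ has a deterministic limit.
- We have $\mathbb E[u(y,z)\mid\zeta,y]=\bar u$ and $\mathbb E[\bar u^2\mid v,T]=T$. The corresponding identities hold before the limit, and they pass to it by uniform integrability.

By (C.2), the conditional law of $z$ given $(\zeta,y)$ satisfies
$$\mathbb E\big[vf'(z)+f(z)\{vu(y,z)-z+\omega\}\mid\zeta,y\big]=0\qquad\text{for all }f\in C_c^\infty(\mathbb R).$$
This is a first-order linear equation with smooth coefficients, in the sense of distributions. Its only probability solution has density
$$\frac{N(z;\omega,v)\,p(y\mid z)}{Z_v(\omega,y)},\qquad Z_v(\omega,y)=\int N(z;\omega,v)\,p(y\mid z)\,dz .$$
In particular, $\bar u=g_v(\omega,y)$.

*Step 3: the law of $\omega$.* Let $\nu$ be the conditional law of $\omega$ given $(v,T,y)$. We compute the density of $z$ given $(v,T,y)$ in two ways. By independence, it is proportional to $N(z;0,1)p(y\mid z)$. By Step 2, it equals
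$$p(y\mid z)\int N(z;\omega,v)\,\frac{\nu(d\omega)}{Z_v(\omega,y)} .$$
Cancel the positive factor $p(y\mid z)$. The measure $\nu(d\omega)/Z_v(\omega,y)$, convolved with $N(0,v)$, is then proportional to $N(0,1)$. This measure is therefore finite, and its Fourier transform shows that it is proportional to $N(0,1-v)$.

Given $(v,T)$, the triple $(\omega,z,y)$ thus has exactly the law (3.1). Consequently,
$$T=\mathbb E[g_v(\omega,y)^2\mid v,T]=\Phi(1/v-1)\quad\text{almost surely.}$$
This holds for every subsequential limit, which proves the lemma. □

### C.5. Proof of Lemma A.5

Let $\psi=\psi(\theta,\Pi_j)$ satisfy $\|\psi\|\le1$. Apply (A.5) to $F=(u_i-\bar u_i)\psi$ and sum over $i\in b$.

By (A.4), the terms with $\Delta$ contribute $o(\sqrt d)$. The rows with $J_i=0$ contribute at most
$$\mathbb E\Big[\|A\|\Big(\sum_{i:J_i=0}(u_i-\bar u_i)^2\Big)^{1/2}\Big]=o(\sqrt d)$$
to $\mathbb E[(\mathbf u-\bar{\mathbf u})^\top A\psi]$.

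To bound the right side of (A.5), put
$$Q=\frac1B\sum_{i\in b}\big(|u_i'|+u_i^2+\hat u_i^2\big).$$
The law of large numbers gives $Q\le C+o_P(1)$. Using (C.1) and $\|\theta\|=R$, we get
$$\mathbb E\big[(\mathbf u-\bar{\mathbf u})^\top A\psi\big]\le\frac{CRB}d\,\mathbb E\big[\|\psi\|(Q+\mathbb E_{\mathcal F}Q)\big]+o(\sqrt d)\le C_2\sqrt{\beta B}\;\mathbb E\|\psi\|+o(\sqrt d),$$
uniformly in $\psi$.

Let $e=\mathbb E[A^\top(\mathbf u-\bar{\mathbf u})\mid\theta,\Pi_j]$, and choose $\psi=(e/\|e\|)\,\mathbf 1\{\|e\|>C_2\sqrt{\beta B}\}$. The last display becomes
$$\mathbb E\big(\|e\|-C_2\sqrt{\beta B}\big)_+=o(\sqrt d).$$
By definition,
$$h_b^j=P\big(\mathbb E[A^\top\bar{\mathbf u}\mid\theta,\Pi_j]+e\big).$$
The standard bound for Gaussian matrices gives $\|A\|\le1+\sqrt\beta+o_P(1)$. Therefore
$$\frac{\|h_b^j\|}{\sqrt B}\le(1+\sqrt\beta)\sqrt{\mathbb E[T\mid\theta,\Pi_j]}+C_2\sqrt\beta+o_P(1).$$
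Finally, $T\le\mathbb E_{\mathcal F}Q\le C+o_P(1)$, so squaring proves the lemma. □
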